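# The best way of grouping wavelet coefficients: a largest maxiset exists if and only if p = 2

Claude

*Autonomous unpublished manuscript*

**Abstract** Thresholding wavelet coefficients by groups gives larger maxisets than thresholding them one by one. We decide whether this improvement has an end. Consider all estimators, of thresholding type or not, that commute with the symmetries of the dyadic tree. For the Besov risk $\mathcal B^0_{p,p}$ or the $\mathbb L_p$-risk, and for any rate $\varepsilon^\alpha$ with $0<\alpha<1$, one of them has a largest maxiset if and only if $p=2$. In that case the best procedure is an explicit μ-thresholding rule, computed in linear time by pruning. On solid symmetric classes, the same rule is optimal for every $p$ among the procedures that return almost nothing on noise. For $p>2$ it is optimal on these classes among all procedures, up to a power of $\log\log(1/\varepsilon)$, and some such factor is necessary.

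**Keywords** Besov risk · Equivariant estimators · Maximal space · Thresholding rules · Tree approximation

**Mathematics Subject Classification** Primary 62G05 · Secondary 62C20 · 62G20

## 1 Introduction

The minimax approach often fails to separate wavelet estimators, because many of them have the same rates on the usual smoothness classes. The maxiset approach of Cohen et al. (2001b) and Kerkyacharian and Picard (2000) compares instead the sets of functions on which two procedures attain a given rate.

In this framework Autin (2008a) introduced the μ-thresholding rules, which keep a coefficient when a Lipschitz statistic of the data exceeds a threshold. He proved that suitable block and tree rules have maxisets containing that of hard thresholding. This leads to a natural question: *is there a best way of grouping the coefficients?*

The known answers concern restricted families. For the quadratic risk, Autin et al. (2011, 2014) found the best members of two parametric families of vertical and horizontal block rules, and Autin et al. (2012) enlarged maxisets further by combining rules. Zhang (2005) competes with separable rules, and Neykov (2026) treats permutation-invariant norm balls. Neither setting takes account of the relative positions of the coefficients. For non-quadratic losses, Lacour et al. (2025) obtain the minimax rates on Besov bodies by model selection, up to a logarithm in one zone.

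Some restriction on the competitors is unavoidable, since each $f$ lies in the maxiset of the constant estimator equal to $f$. We only ask that a procedure be *symmetric*: it should prefer neither sign of a coefficient, and neither half of a dyadic interval. We construct a μ-thresholding rule, the *pruning rule*, and prove the following.

- For $p=2$, its maxiset contains the maxiset of every symmetric procedure. For $p\ne2$, no procedure has this property (Theorem 3.1).
- For every $p$ and on every solid symmetric class, it attains any rate attained by a *quiet* procedure, that is, one which returns almost nothing on slightly amplified noise (Theorem 4.1).
- For $p>2$, quietness can be dropped at the price of a factor $\sqrt{\log\log(1/\varepsilon)}$, and a power of $\log\log(1/\varepsilon)$ must be paid (Theorem 4.2).

Several ingredients are classical. Pruning comes from Breiman et al. (1984); see Donoho (1997) and Baraniuk (1999) for wavelet trees. For $p=2$, a risk bound for ordinary pruning follows from Birgé and Massart (2001), and Autin et al. (2010) relate maxisets of penalized estimators to approximation spaces. What is new for $p=2$ is the converse for all symmetric procedures. Bounding a risk by a modulus of continuity is the method of Donoho et al. (1995), who measure the noise in the supremum norm and thereby lose a logarithm. Our negative results use two phenomena from testing: weak signals can be detected without being estimable (Ingster and Suslina 2003), and adaptive detection has a price (Spokoiny 1996).

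Section 2 presents the model and the procedures. Section 3 contains the main result. Section 4 deals with solid classes and with particular rules.

## 2 Model and classes of estimators

### 2.1 Model

Let $\mathcal D$ be the set of dyadic subintervals of $[0,1)$, viewed as a binary tree with its graph distance. The level of $I\in\mathcal D$ is $j(I)$. A node counts among its own ancestors and descendants, and $\mathcal D(I)$ is the set of descendants of $I$. A *tree* is a finite, possibly empty, subset of $\mathcal D$ containing the ancestors of its elements.

We expand the white noise model in a regular periodized wavelet basis and leave aside the single scaling coefficient. A function is identified with its coefficients $\beta\in\ell_2(\mathcal D)$, and we observe
$$y_I=\beta_I+\varepsilon\xi_I,\qquad I\in\mathcal D,$$
with independent $\mathcal N(0,1)$ variables $\xi_I$. A *procedure* $\hat f$ is a family $(\hat f_\varepsilon)$ of estimators. Operations and inequalities on sequences are coordinatewise.

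Fix $1\le p<\infty$ and $q\in\{p,2\}$, and put
$$N(x)=\Big\|\Big(\sum_I\big(2^{j(I)/2}|x_I|\mathbf 1_I\big)^q\Big)^{1/q}\Big\|_{\mathbb L_p},\qquad R_\varepsilon(\hat f,\beta)=\big(\mathbb E\,N(\hat f_\varepsilon-\beta)^p\big)^{1/p}.$$
For $q=p$, $N$ is the norm of $\mathcal B^0_{p,p}$. For $q=2$ and $p>1$, it is equivalent to the $\mathbb L_p$-norm (Meyer 1992). The unit vector at $I$ has norm $2^{\gamma j(I)}$, where
$$\gamma=\tfrac12-\tfrac1p .$$

We use three elementary facts. Summing a geometric series at each point gives, for $A\subset\mathcal D$,
$$N(\mathbf 1_A)^p\asymp\sum_{I\in A}2^{p\gamma j(I)}.\tag{2.1}$$
For a random sequence $X$ and $r=\max(p,2)$, Minkowski's inequality gives
$$\big(\mathbb E\,N(X)^r\big)^{1/r}\le N\big((\mathbb E|X|^r)^{1/r}\big).\tag{2.2}$$
For a family of pairwise disjoint dyadic intervals $v$,
$$N(x)^p\ge\sum_vN(x\mathbf 1_{\mathcal D(v)})^p,\tag{2.3}$$
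with equality if $x$ vanishes outside the sets $\mathcal D(v)$.

A *rate* is a positive nondecreasing function $u$ on $(0,\infty)$ such that $u(t\varepsilon)\le Ct^\nu u(\varepsilon)$ for all $\varepsilon>0$ and $t\ge1$, for some $C$ and some $\nu<1$. This includes $\varepsilon^\alpha$ for $0<\alpha<1$, with or without logarithmic factors. The maxiset of $\hat f$ is
$$\mathrm{MS}(\hat f,u)=\Big\{\beta:\ \sup_{0<\varepsilon<1/2}R_\varepsilon(\hat f,\beta)/u(\varepsilon)<\infty\Big\}.$$
The letters $c,C$ denote positive constants whose values may change.

### 2.2 Symmetric procedures and the pruning rule

Let $G$ be the compact group of maps $x\mapsto(s_Ix_{h(I)})_I$, where $s_I=\pm1$ and $h$ is an automorphism of the rooted tree $\mathcal D$. It preserves $N$ and the law of $\xi$.

**Definition 2.1** A procedure is *symmetric* if $\hat f_\varepsilon(gy)=g\hat f_\varepsilon(y)$ for all $g\in G$.

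Examples are hard and soft thresholding, block rules with dyadic blocks, the hard tree rule of Autin (2008b), and posterior means for $G$-invariant priors.

By a *μ-thresholding rule* we mean an estimator $(y_I\mathbf 1\{\mu_I(y)>\lambda\})_I$ in which each $\mu_I\ge0$ is 1-Lipschitz for the supremum norm. Both $\mu_I$ and $\lambda$ may depend on $\varepsilon$. This is the definition of Autin (2008a), except that we leave the threshold and the finest level free.

**Remark 2.1** A keep-or-kill rule is of this form as soon as each set $\{y:\ I\text{ is killed}\}$ is closed. It suffices to take for $\mu_I-\lambda$ the distance to that set.

**Definition 2.2** The *pruning rule* $\hat f^*$ is the μ-thresholding rule with $\lambda=m\varepsilon$ and
$$\mu^*_I(y)=\max_{T\ni I}\ \min_{S\not\ni I}\Big(\frac1{\#(T\setminus S)}\sum_{J\in T\setminus S}y_J^2\Big)^{1/2},$$
where $T$ and $S$ run over the trees with no node of level greater than $j(I)$. Unless otherwise stated, $m$ is a constant with $m\ge20\sqrt{p+1}$.

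This rule is symmetric, and $\mu_I^*$ is nondecreasing in $|y|$.

**Remark 2.2** Let $T_j$ be the smallest maximizer of $\sum_{J\in T}(y_J^2-\lambda^2)$ among the trees with levels at most $j$. A node $I$ of level $j$ is kept exactly when $I\in T_j$. To see this, take $T=T_j$ if $I\in T_j$, and $S=T_j$ otherwise. Thus level $j$ is decided by one bottom-up pruning of the levels up to $j$, and the first $n$ coefficients cost $O(n)$ operations.

## 3 The largest maxiset

### 3.1 Functional spaces

For a sequence $x$, let
$$\|x\|_*=\sup_{T\ne\emptyset}\Big(\frac1{\#T}\sum_{I\in T}x_I^2\Big)^{1/2},$$
where the supremum is over trees.

**Definition 3.1** Put $\omega(\beta,\varepsilon)=\sup\{N(\eta):|\eta|\le|\beta|,\ \|\eta\|_*\le\varepsilon\}$. The space $\mathcal W(u)$ consists of the $\beta$ such that $\sup_{\varepsilon<1/2}\omega(\beta,\varepsilon)/u(\varepsilon)<\infty$.

The supremum defining $\omega$ may be restricted to finitely supported $\eta$. For $t\ge1$ we have $\omega(\beta,t\varepsilon)\le t\,\omega(\beta,\varepsilon)$.

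**Definition 3.2** Put $\Phi(\beta,\lambda)=\min_T\big(\sum_{I\notin T}\beta_I^2+\lambda^2\#T\big)$, where the minimum is over trees. The space $\mathcal A(u)$ consists of the $\beta$ such that $\sup_{\lambda<1/2}\Phi(\beta,\lambda)/u(\lambda)^2<\infty$.

For $u(\varepsilon)=\varepsilon^{2s/(1+2s)}$, these are the functions approximated in $\mathbb L_2$ with error $O(n^{-s})$ by trees with $n$ nodes, as in Cohen et al. (2001a). For $p=2$ we have $\omega^2\le\Phi$, and hence $\mathcal A(u)\subset\mathcal W(u)$.

### 3.2 Main result

**Theorem 3.1**

(i) *Let $p=2$. For every rate $u$ and every symmetric procedure $\hat f$,*
$$\mathrm{MS}(\hat f,u)\subset\mathrm{MS}(\hat f^*,u)=\mathcal A(u)=\mathcal W(u).$$

(ii) *Let $p\neq2$ and $u(\varepsilon)=\varepsilon^\alpha$ with $0<\alpha<1$. For every procedure $\hat f$, symmetric or not, there is a symmetric μ-thresholding rule $\tilde f$ such that $\mathrm{MS}(\tilde f,u)\not\subset\mathrm{MS}(\hat f,u)$.*

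The two parts are proved in Sects. 3.3 and 3.4. We first bound the risk of the pruning rule for all $p$.

**Theorem 3.2** *If $m\ge18\sqrt{p+1}$, then for all $\beta$ and $\varepsilon$,*
$$R_\varepsilon(\hat f^*,\beta)\le C_{p,m}\big(\omega(\beta,\varepsilon)+\varepsilon\big).$$
*In particular, $\mathcal W(u)\subset\mathrm{MS}(\hat f^*,u)$.*

*Proof* At most $9^n$ connected sets of $n$ nodes contain a given node $I$, and $\mathbb E e^{\xi_I^2/4}=\sqrt2$. A union bound gives, for $t\ge21$ and $x>0$,
$$\mathbb P\Big(\exists\text{ connected }F\ni I:\ \#F\ge x,\ \sum_{J\in F}\xi_J^2\ge t\,\#F\Big)\le2e^{-tx/8}.\tag{3.1}$$
In particular, $\|\xi\|_*$ has moments of all orders.

Let $\mathcal K$ be the set of kept nodes. Then $\hat f^*-\beta=\varepsilon\xi\mathbf 1_{\mathcal K}-\beta\mathbf 1_{\mathcal K^c}$, and we bound the two terms separately.

*The killed coefficients.* We claim that $z=y\mathbf 1_{\mathcal K^c}$ satisfies $\|z\|_*\le\lambda$. Otherwise, let $T$ be an inclusion-minimal tree with $\sum_T(z_J^2-\lambda^2)>0$, and let $I$ be a deepest node of $T$. For every tree $S\not\ni I$, minimality applied to $T\cap S$ gives
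$$\sum_{T\setminus S}(z_J^2-\lambda^2)>0 .$$
Hence $\mu_I^*(y)\ge\mu_I^*(z)>\lambda$, so $I$ is kept and $z_I=0$. But the choice $S=T\setminus\{I\}$ gives $z_I^2>\lambda^2$, a contradiction.

It follows that $\|\beta\mathbf 1_{\mathcal K^c}\|_*\le(m+\|\xi\|_*)\varepsilon$, and therefore
$$N(\beta\mathbf 1_{\mathcal K^c})\le(m+\|\xi\|_*)\,\omega(\beta,\varepsilon).$$

*The kept coefficients.* Let $A$ consist of the root and the nodes with $|\beta_J|>\lambda/2$. Let $A_d$ be the set of nodes at distance $d$ from $A$. Suppose that $I\in A_d$ is kept, with $d\ge1$ and $j(I)=j$.

Let $J$ be the highest ancestor of $I$ having no descendant in $A$ of level at most $j$. It exists because $I\notin A$, and it is not the root. Its parent does have such a descendant, so $d\le2(j-j(J)+1)$.

Let $T$ attain the maximum in $\mu_I^*(y)$, and put $F=T\cap\mathcal D(J)$. This set is connected, contains $I$, has at least $d/2$ elements and is disjoint from $A$. Taking $S=T\setminus F$ gives $\sum_Fy^2>\lambda^2\#F$. Since $|\beta|\le\lambda/2$ on $F$, we get $\sum_F\xi^2>m^2\#F/4$. By (3.1),
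$$\mathbb P(I\in\mathcal K)\le2e^{-m^2d/64},\qquad I\in A_d,\ d\ge0 .$$

By (2.1) and $|\gamma|\le1/2$, we have $N(\mathbf 1_{A_d})\le C5^dN(\mathbf 1_A)$. Then (2.2) and the Cauchy–Schwarz inequality give
$$\big(\mathbb E\,N(\varepsilon\xi\mathbf 1_{\mathcal K})^r\big)^{1/r}\le C\varepsilon\sum_{d\ge0}5^de^{-m^2d/(128r)}N(\mathbf 1_A)\le C\varepsilon N(\mathbf 1_A).$$
Finally, $\varepsilon\mathbf 1_A\le|\beta|$ away from the root and $\|\mathbf 1_A\|_*\le1$. Thus $\varepsilon N(\mathbf 1_A)\le\varepsilon+\omega(\beta,\varepsilon)$. □

### 3.3 Random symmetries and the case p = 2

The converse rests on the fact that a sequence with $\|\eta\|_*\le1$ behaves like noise once a random symmetry is applied to it.

Let $\eta$ be finitely supported with $\|\eta\|_*\le1$. Any finite set $A$ of nodes has at least $\sum_{J\in A}\eta_J^2$ ancestors. By Hall's marriage theorem, there are
$$\text{pairwise disjoint sets }O_J\text{ of ancestors of }J,\qquad\#O_J=\lfloor\eta_J^2\rfloor.\tag{3.2}$$

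**Lemma 3.1** *Let $\|\eta\|_*\le1$ and let $h$ be a uniform random automorphism of $\mathcal D$. For every finite $A\subset\mathcal D$ and all integers $t_I\ge40$,*
$$\mathbb P\big(\eta_{h(I)}^2\ge t_I\text{ for all }I\in A\big)\le\exp\Big(-\frac15\sum_{I\in A}t_I\Big).$$

*Proof* We may assume that $\eta$ is finitely supported. Put $n=\#A\ge1$ and $t=\sum_At_I$. When $O_J\ne\emptyset$, let $\mathrm{top}(J)$ be its highest node. The map $\mathrm{top}$ is injective.

Let $T$ be the tree of ancestors of $A$. The restriction of $h$ to $T$ is coded by independent fair bits, one at each non-leaf node of $T$, telling whether its children are exchanged.

For $h$ in the event considered and $I\in A$, the node $z_I=h^{-1}(\mathrm{top}(h(I)))$ is an ancestor of $I$. Let $Z=\{z_I:I\in A\}$, and let $U$ be the union of the paths from $I$ to $z_I$. Then $Z\subset U$ and $\#Z=n$. Also $k:=\#U\ge t$, because $h(U)$ contains the disjoint sets $O_{h(I)}$.

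List $A$ in a fixed order. The set $U$ is determined by the number of new nodes that each path adds to the previous ones. For given $k$, there are therefore at most $\binom{k+n}n^2$ pairs $(U,Z)$.

Fix such a pair. Let $x\in U\setminus A$ have exactly one child $x^+$ in $T$. There are at least $k-2n$ such nodes, since all leaves of $T$ lie in $A$ and fewer than $n$ nodes of $T$ have two children. We claim that, for every $h$ in the event producing $(U,Z)$, the bit at $x$ is determined by the bits above $x$.

Indeed, those bits determine $h(x)$, and also $\mathrm{top}^{-1}(h(z))$ for every ancestor $z\in Z$ of $x$. As $x\in U\setminus A$, at least one of the nodes $\mathrm{top}^{-1}(h(z))$ lies strictly below $h(x)$. Any such node equals $h(I)$ for some $I\in A$ strictly below $x$, and this $I$ is a descendant of $x^+$. This identifies $h(x^+)$ and proves the claim.

Each pair thus has probability at most $2^{2n-k}$. Since $\binom{k+n}n\le8^n(8/7)^k$, the event has probability at most
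$$256^n\sum_{k\ge t}(32/49)^k\le3\cdot256^ne^{-2t/5}\le e^{-t/5}.$$
The last step uses $t\ge40n$. □

**Lemma 3.2** *Let $\eta\in\ell_2$ with $\|\eta\|_*\le\lambda$, and let $X=g\eta$ with $g$ uniform on $G$. Then $\mathbb Ee^{\langle a,X\rangle}\le e^{32\lambda^2\|a\|_2^2}$ for all $a\in\ell_2$.*

*Proof* We may take $\lambda=1$ and $a$ finitely supported. We have
$$e^{X_I^2/10}\le e^4+\sum_{t\ge40}e^{(t+1)/10}\mathbf 1\{X_I^2\ge t\}.$$
Expanding the product over $I\in A$ and using Lemma 3.1 gives $\mathbb E\exp(\sum_AX_I^2/10)\le e^{5\#A}$. By convexity in $v$, it follows that
$$\log\mathbb E\exp\Big(\sum_Iv_IX_I^2/10\Big)\le5\sum_Iv_I$$
for every finitely supported $v$ with values in $[0,1]$.

Take $v_I=\min(1,5a_I^2)$. Since $\log\cosh s\le\min(s^2/2,|s|)$, we have
$$\log\cosh(a_IX_I)\le v_IX_I^2/10+5a_I^2/2 .$$
Averaging over the signs first, we obtain $\log\mathbb Ee^{\langle a,X\rangle}\le(25+5/2)\|a\|_2^2$. □

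*Proof of Theorem 3.1(i)* Let $T_\lambda$ attain $\Phi(\beta,\lambda)$, and put $B(\lambda)=\sum_{I\notin T_\lambda}\beta_I^2$. We first show that every estimator satisfies
$$\sup_{g\in G}R_\varepsilon(\hat f,g\beta)^2\ge\tfrac12B(\varepsilon/16).\tag{3.3}$$

Let $\lambda=\varepsilon/16$. The complement of $T_\lambda$ is a finite disjoint union of sets $\mathcal D(v)$. On each of them, viewed as a copy of $\mathcal D$, the sequence $\beta$ has $\|\cdot\|_*$-norm at most $\lambda$. Otherwise, enlarging $T_\lambda$ would decrease the criterion.

Apply independent uniform symmetries to these copies. We obtain a random element $\beta\mathbf 1_{T_\lambda}+X$ of the orbit of $\beta$, with $\|X\|_2^2=B(\lambda)$. By Lemma 3.2,
$$\mathbb Ee^{\langle a,X\rangle}\le e^{\varepsilon^2\|a\|_2^2/8}.$$

After subtracting the known vector $\beta\mathbf 1_{T_\lambda}$, we have an estimator $\hat X$ of $X$ based on $Y=X+\varepsilon\xi$. We may assume that its risk is finite. Let $P$ be the law of $(X,Y)$ and $Q$ the law of $(X,\varepsilon\xi)$. Their Kullback divergence is $B(\lambda)/(2\varepsilon^2)$. The variable
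$$F=\varepsilon^{-2}\big(2\langle X,\hat X\rangle-\tfrac12\|\hat X\|_2^2\big)$$
satisfies $\mathbb E_Qe^F\le1$. The entropy inequality $\mathbb E_PF\le\mathrm{KL}(P,Q)+\log\mathbb E_Qe^F$ then yields
$$2\,\mathbb E_P\langle X,\hat X\rangle\le\tfrac12B(\lambda)+\tfrac12\mathbb E_P\|\hat X\|_2^2 .$$
Hence $\mathbb E_P\|\hat X-X\|_2^2\ge B(\lambda)/2$, which proves (3.3).

Now let $\hat f$ be symmetric and $\beta\in\mathrm{MS}(\hat f,u)$. The risk is constant on orbits, so (3.3) gives $B(\lambda)\le Cu(\lambda)^2$ for $\lambda<1/32$. The same bound holds for larger $\lambda$, because $B\le\|\beta\|_2^2$.

Testing $\Phi(\beta,\lambda)$ with the tree $T_{2\lambda}$ gives $\Phi(\beta,\lambda)\le B(2\lambda)+\Phi(\beta,2\lambda)/4$. Since $\Phi$ is bounded, iteration gives
$$\Phi(\beta,\lambda)\le\sum_{n\ge1}4^{1-n}B(2^n\lambda)\le Cu(\lambda)^2\sum_{n\ge1}4^{(\nu-1)n}.$$
Together with Theorem 3.2, this shows that
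$$\mathrm{MS}(\hat f,u)\subset\mathcal A(u)\subset\mathcal W(u)\subset\mathrm{MS}(\hat f^*,u).$$
The choice $\hat f=\hat f^*$ gives the equalities. □

### 3.4 The case p ≠ 2

When $p\ne2$, coefficients that weigh little in the loss can indicate where the important ones lie. They can do so in many different codes. Each code is read by some symmetric rule, but no procedure reads them all.

**Lemma 3.3** *Let $p\ne2$ and $0<\alpha<1$. There is $C_0=C_0(p)$ with the following property. For all $K\ge1$ and $j_0\ge0$, there are arbitrarily large numbers $V$, each with a level $j_1$ and a finite set $\mathcal B$ of sequences supported on the levels in $(j_0,j_1]$, such that:*

(a) *$\|b\|_2\le V^{1+\alpha}$ for all $b\in\mathcal B$;*

(b) *for each $b\in\mathcal B$, some symmetric μ-thresholding rule, which reads and keeps only those levels, has risk at most $C_0V\min(\varepsilon,1)$ at $b$ for all $\varepsilon>0$;*

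(c) *at the noise level $1/K$, every estimator has risk at least $V/C_0$ at some $b\in\mathcal B$.*

*Proof* We use the following observation. Let $P_1,\dots,P_n$ have densities $L_i$ with respect to $P_0$, with $\mathbb E_0L_i^2\le\Lambda$. A uniformly chosen index is guessed correctly with probability at most
$$n^{-1}\mathbb E_0\max_iL_i\le\sqrt{\Lambda/n}.\tag{3.4}$$

In both constructions below, $j$ is large and $N(b)\le2V$. For $\varepsilon>1$ the rule kills everything, so we only check (b) for $\varepsilon\le1$. The rules we define are μ-thresholding rules by Remark 2.1.

**First case: $p<2$, so that $\gamma<0$.** Let $M\ge4e^{K^2}$ be a power of two, and split level $j$ into groups of $M$ nodes. Assign to the nodes $I$ of level $j$ distinct sets $\Lambda_I$, each consisting of $j$ levels in $[j^2,j^2+2j)$.

For each such $I$ and each $l\in\Lambda_I$, put the value $j^2$ on the leftmost descendant of $I$ at level $l$. Call the resulting sequence $w$. It writes an address under every node of level $j$, and
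$$N(w)\le2j^3\,2^{j/p}\,2^{\gamma j^2}\longrightarrow0 .$$

Let $\mathcal B$ consist of the sequences $w+\mathbf 1_\sigma$, where $\sigma$ contains one node from each group. Put $V=N(\mathbf 1_\sigma)=2^{j/2}M^{-1/p}$. Since $\|b\|_2^2\le2^j(1+j^5)$, (a) holds.

For (c), choose $\sigma$ uniformly at random. The sequence $w$ does not depend on $\sigma$. By (3.4), in each group the largest estimated coefficient is at the wrong node with probability at least $1/2$. When this happens, some coefficient of the group has error at least $1/2$. This gives (c).

For (b), fix $\sigma$. On the levels in $[j^2,j^2+2j)$, keep $J$ when $|y_J|>j^2/2$. Keep a node of level $j$ when, for some $I\in\sigma$, it has a kept descendant at every level of $\Lambda_I$. Kill all other nodes. This rule is symmetric.

Outside an event of probability at most $C^{j^2}e^{-j^4/(8\varepsilon^2)}$, the rule keeps exactly the support of $b$. By (2.2), this case contributes at most $C\varepsilon V$ to the risk. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $C^{j^2}e^{-j^4/(16p\varepsilon^2)}\le\varepsilon$.

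**Second case: $p>2$, so that $\gamma>0$.** Let $\kappa\ge1$ be a constant depending only on $p$, to be chosen below, and take an integer $M\ge2e^{K^4\kappa^4/2}$. Let $j\ge2j_0$ and $j_1=j+M$.

For a node $\pi$ of level $j$, write $\pi_t$ for its ancestor of level $t$. Let $\mathcal N(\pi)$ be the set of nodes with level in $(j_0,j_1]$ that lie within distance $3M+2$ of an ancestor of $\pi$. Since $\gamma>0$,
$$\sum_{I\in\mathcal N(\pi)}2^{\gamma j(I)}\le A\,2^{\gamma j},$$
where $A\ge1$ does not depend on $j$. Put $a=4^{M+1}A\kappa$ and $V=a2^{\gamma j}$.

For $D=(D_t)_{j_0<t\le j}$ with values in $\{1,\dots,M\}$, define $b^{\pi,D}$ as follows.

- It equals $a$ at $\pi$.
- For each $t$, it equals $\kappa2^{-D_t/4}$ on the $2^{D_t}$ descendants at level $t+D_t$ of the sibling of $\pi_t$. We call these nodes the *$t$-th marker*.
- It vanishes elsewhere.

Let $\mathcal B$ consist of all these sequences, with all choices of signs. Then $N(b)\le2V$ and $\|b\|_2^2\le a^2+j\kappa^22^{M/2}$, so (a) holds.

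For (c), choose $\pi$, $D$ and the signs uniformly at random. Given $\pi$, let $L_\pi$ be the density of the data with respect to pure noise. At unit noise, a coefficient $\pm x$ with random sign has a density with second moment $\cosh(x^2)\le e^{x^4/2}$. Markers with different $(t,D_t)$ occupy disjoint sets of nodes. Hence
$$\mathbb E_0L_\pi^2\le\cosh(K^2a^2)\big(1+e^{K^4\kappa^4/2}/M\big)^j\le\cosh(K^2a^2)(3/2)^j .$$
By (3.4) with $n=2^j$, the probability of guessing $\pi$ tends to zero as $j\to\infty$. An estimate with error less than $V/4$ identifies $\pi$ as the position of its largest coefficient of level $j$ in absolute value. This gives (c).

For (b), fix $D$. Let $P_\pi$ be the law of the data under $b^{\pi,D}$ with random signs, and let $\hat\pi$ maximize the likelihood of these laws. The maximizer is almost surely unique, since the likelihoods are distinct analytic functions. The rule keeps $\mathcal N(\hat\pi)$, and keeps nothing in case of a tie. It is symmetric, and $\hat\pi$ depends only on $|y|$.

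The Hellinger affinity of $\mathcal N(0,1)$ and $\frac12\mathcal N(x,1)+\frac12\mathcal N(-x,1)$ is $e^{-x^2/4}\,\mathbb E\sqrt{\cosh(x\xi_I)}$. This function is continuous, is less than $1$ for $x\ne0$, equals $1-x^4/16+O(x^6)$ near zero, and is at most $2e^{-x^2/8}$. It is therefore at most $e^{-c\min(x^2,x^4)}$. So for $\varepsilon\le1$, one marker has affinity at most $e^{-c\kappa^2/\varepsilon^2}$ with pure noise.

Let $\pi$ be the true node. For $\pi'\ne\pi$, let $s$ be the first level with $\pi'_s\ne\pi_s$, and put $d=j-s$. There are $2^d$ nodes $\pi'$ with a given $d$. The markers of $\pi$ with $t\ge s+M$ lie in $\mathcal D(\pi_s)$ at levels greater than $s+M$, where $b^{\pi',D}$ vanishes. If $d>2M$, there are at least $d/2$ of them.

The probability that $\hat\pi=\pi'$ is at most the affinity of the product measures $P_\pi$ and $P_{\pi'}$. For $\kappa$ large enough we thus have
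$$\mathbb P(\hat\pi=\pi')\le4^{-2pd/\varepsilon^2}\qquad(d>2M).$$

If $\hat\pi=\pi$, or if $\hat\pi$ has $d\le2M$, the whole support of $b$ is kept. The killed coefficients therefore contribute at most
$$2V\Big(\sum_{d\ge1}2^d4^{-2pd/\varepsilon^2}\Big)^{1/p}\le CV\varepsilon$$
to the risk. By the triangle and Cauchy–Schwarz inequalities, the kept noise contributes at most
$$C\varepsilon A2^{\gamma j}\sum_{\pi'}\mathbb P(\hat\pi=\pi')^{1/(2p)}\le C\varepsilon A2^{\gamma j}4^{M+1}\le CV\varepsilon .$$
The constants $C$ here depend only on $p$, which proves (b). □

*Proof of Theorem 3.1(ii)* For fixed $\varepsilon$, the map $\beta\mapsto R_\varepsilon(\hat f,\beta)$ is lower semicontinuous on $\ell_2$. This follows from Fatou's lemma after writing the risk as an integral against the law of pure noise.

We construct finitely supported sequences $s_n$ and nested closed balls of $\ell_2$ centred at them. Start with $s_0=0$ and the unit ball.

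At step $n$, let $j_0$ be at least every level used so far, and choose $K$ with $K^\alpha\ge2^{n+1}nC_0$. Apply Lemma 3.3, and define $t$ by $Vt^{1-\alpha}=2^{-n}$. As $V\to\infty$, we have $tV^{1+\alpha}\to0$. We take $V$ so large that $t<2^{-n}$ and that $s_{n-1}+t\mathcal B$ lies in the interior of the previous ball.

Put $\varepsilon_n=t/K$. By (c), after translation and scaling, there is $b\in\mathcal B$ such that $s_n=s_{n-1}+tb$ satisfies
$$R_{\varepsilon_n}(\hat f,s_n)\ge tV/C_0\ge2n\varepsilon_n^\alpha .$$
Choose a closed ball around $s_n$, inside the previous one and of radius at most $2^{-n}$, on which this risk is at least $n\varepsilon_n^\alpha$. The limit $\beta=\lim s_n$ lies in all the balls. Hence $\beta\notin\mathrm{MS}(\hat f,u)$.

On the levels used at step $n$, let $\tilde f$ be the rule given by (b), rescaled by $t$. Its risk on these levels is at most
$$C_0V\min(\varepsilon,t)\le C_0Vt^{1-\alpha}\varepsilon^\alpha=C_02^{-n}\varepsilon^\alpha .$$
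Let $\tilde f$ kill all unused levels. Summing over $n$ gives $\beta\in\mathrm{MS}(\tilde f,u)$. □

## 4 Applications to solid classes and to particular rules

The balls of the usual function spaces remain stable when coefficients are shrunk. We now compare procedures on classes with this property. Put
$$H(\beta)=\{\theta:\ |\theta|\le|g\beta|\text{ for some }g\in G\}.$$
A class is *solid and symmetric* if it contains $H(\beta)$ whenever it contains $\beta$. Besov, weak Besov and Triebel–Lizorkin sequence balls are examples.

The *solid maxiset* $\mathrm{MS}^\circ(\hat f,u)$ is the set of $\beta$ such that $\hat f$ attains the rate $u$ uniformly on $H(\beta)$. Since $\omega(\theta,\varepsilon)\le\omega(\beta,\varepsilon)$ for $\theta\in H(\beta)$, Theorem 3.2 gives $\mathcal W(u)\subset\mathrm{MS}^\circ(\hat f^*,u)$.

### 4.1 On quiet procedures

**Definition 4.1** For $0<\tau\le1$, put
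$$Q^\tau_\varepsilon(\hat f)=\mathbb E\sup\big\{N(\hat f_\varepsilon(z)):\ |z|\le(1+\tau)\varepsilon|\xi|\big\},$$
using outer expectation if needed. A procedure is *quiet* for the rate $u$ if $\sup_{\varepsilon<1/2}Q^\tau_\varepsilon(\hat f)/u(\varepsilon)<\infty$ for some $\tau$.

For a μ-thresholding rule with $\mu_I$ nondecreasing in $|y|$, the quantity $Q_\varepsilon^\tau$ is simply the expected size of the output on pure noise of level $(1+\tau)\varepsilon$. The pruning rule is quiet: take $\tau=1/10$ and apply Theorem 3.2 with $\beta=0$ and the constant $m/1.1$.

**Theorem 4.1** *Let $1\le p<\infty$. There is an absolute constant $c>0$ such that, for every procedure and all $\beta,\varepsilon,\tau$,*
$$c\,\tau\,\omega(\beta,\varepsilon)\le\sup_{\theta\in H(\beta)}R_\varepsilon(\hat f,\theta)+Q_\varepsilon^\tau(\hat f).$$
*Consequently every quiet procedure, symmetric or not, satisfies*
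$$\mathrm{MS}^\circ(\hat f,u)\subset\mathrm{MS}^\circ(\hat f^*,u)=\mathcal W(u).$$

We use Theorem 1.4 of Park and Pham (2024), which reads as follows. Let $\Omega$ be finite and $0<\delta<1$, and let $\Omega_\delta$ contain each element independently with probability $\delta$. A family $\mathcal F$ of subsets of $\Omega$ is *$\delta$-small* if there is a family $\mathcal G$ with $\sum_{E\in\mathcal G}\delta^{\#E}\le1/2$ such that every member of $\mathcal F$ contains a member of $\mathcal G$. Suppose that $\mathcal F$ is not $\delta$-small, and that each $S\in\mathcal F$ carries a probability measure $w^S$. Then
$$\mathbb E\max_{S\in\mathcal F}w^S(S\cap\Omega_\delta)\ge c$$
for an absolute constant $c>0$.

**Lemma 4.1** *If $\eta\ge0$ is finitely supported and $\|\eta\|_*\le1$, then*
$$\mathbb E\max_hN\big((\eta\circ h)\wedge|\xi|\big)\ge cN(\eta),$$
*where $h$ runs over the automorphisms of $\mathcal D$.*

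*Proof* Put $\zeta_I=\lfloor\eta_I^2\rfloor^{1/2}\mathbf 1\{\eta_I^2\ge40\}$, so that $\eta\le2\zeta+(\eta\wedge\sqrt{40})$. Jensen's inequality gives $\mathbb EN(\eta\wedge|\xi|)\ge cN(\eta\wedge\sqrt{40})$. It remains to treat $\zeta$, which we may assume nonzero.

Let $t$ run over the nonzero values of $\zeta^2$. Put $\delta=\min_te^{-t/5}$ and $n_t=\lceil e^{-t/5}/\delta\rceil$. Let $\Omega$ be the set of triples $(I,t,i)$ with $1\le i\le n_t$ and $I$ no deeper than the support of $\zeta$.

Draw $h$ uniformly. Form a random set $S$ by taking, for each $I$ with $\zeta_{h(I)}\ne0$, one triple $(I,\zeta^2_{h(I)},i)$ with $i$ uniform, independently. By Lemma 3.1, $\mathbb P(E\subset S)\le\delta^{\#E}$ for all $E\subset\Omega$. By the union bound, the family $\mathcal F$ of possible values of $S$ is not $\delta$-small.

By duality, choose $a\ge0$ with $\sum a_I\zeta_I=N(\zeta)$ and $\sum a_I|x_I|\le N(x)$ for all $x$. For each $S\in\mathcal F$, fix an $h$ producing it, and give its triple at $I$ the mass $a_{h(I)}\zeta_{h(I)}/N(\zeta)$.

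Let $U_I$ be the largest $\sqrt t$ such that some $(I,t,i)$ lies in $\Omega_\delta$, with $U_I=0$ if there is none. The theorem of Park and Pham gives
$$\mathbb E\max_hN\big((\zeta\circ h)\wedge U\big)\ge cN(\zeta).$$
The $U_I$ are independent. For $v>0$,
$$\mathbb P(U_I\ge v)\le\sum_{t\ge\max(v^2,40)}2e^{-t/5}\le e^{-\max(v^2,40)/10}\le\mathbb P(C|\xi_I|\ge v),$$
with $C$ absolute. We may therefore couple so that $U\le C|\xi|$, and the lemma follows. □

*Proof of Theorem 4.1* Take a finitely supported $\eta$ with $0\le\varepsilon\eta\le|\beta|$ and $\|\eta\|_*\le1$. Let $W$ be a copy of $\xi$ independent of it, and let $h$ attain the maximum of Lemma 4.1 for $W$. Then
$$\theta=\tau\varepsilon\big((\eta\circ h)\wedge|W|\big)$$
belongs to $H(\beta)$, and $\mathbb EN(\theta)\ge c\tau N(\varepsilon\eta)$.

The variable $|x+\varepsilon\xi_I|$ increases stochastically with $|x|$. Given $W$, each coordinate of $y=\theta+\varepsilon\xi$ is thus stochastically smaller in absolute value than the same coordinate of $\varepsilon(\tau W+\xi)$. Coupling the quantiles, we obtain a white noise $\xi'$ with $|y|\le\sqrt{1+\tau^2}\,\varepsilon|\xi'|$.

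Hence $\mathbb EN(\hat f_\varepsilon(y))\le Q_\varepsilon^\tau(\hat f)$. We conclude from $N(\theta)\le N(\hat f_\varepsilon(y)-\theta)+N(\hat f_\varepsilon(y))$, by taking expectations and then the supremum over $\eta$. □

### 4.2 On arbitrary procedures when p > 2

Let $\rho(\beta,\varepsilon)=\inf_{\hat f}\sup_{\theta\in H(\beta)}R_\varepsilon(\hat f,\theta)$ be the minimax risk on $H(\beta)$, with no restriction on the estimator.

**Theorem 4.2** *Let $p>2$.*

(i) *For all $\beta$ and $\varepsilon$, writing $\rho=\rho(\beta,\varepsilon)$,*
$$\omega(\beta,\varepsilon)\le C_p\,\rho\sqrt{\log\log(16+\rho/\varepsilon)}.$$
*So if some procedure attains the rate $u$ uniformly on a solid symmetric class, the pruning rule attains $u(\varepsilon)\sqrt{\log\log(16/\varepsilon)}$ uniformly on it.*

(ii) *For $q=p$, there are finitely supported $\beta$ with $\omega=\omega(\beta,1)$ arbitrarily large and*
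$$\omega\ge c_p\,\rho(\beta,1)\Big(\frac{\log\log\omega}{\log\log\log\omega}\Big)^{1/p}.$$

By Theorem 4.1, the pruning rule and every other quiet procedure really lose the factor in (ii).

*Proof of (i)* By scaling, let $\varepsilon=1$. Let $\eta$ be finitely supported, with $|\eta|\le|\beta|$ and $\|\eta\|_*\le1$.

Under independent random signs on $|\eta|\wedge1$, each coordinate has expected error at least $c(|\eta_I|\wedge1)$. Jensen's inequality gives $N(|\eta|\wedge1)\le C\rho$.

Take the sets $O_I$ of (3.2). For $L=8,16,32,\dots$, let $(\zeta^L_I)^2$ be the number of elements of $O_I$ whose distance from $I$ lies in $[L,2L)$. Then
$$|\eta|\le3(|\eta|\wedge1)+\Big(\sum_L(\zeta^L)^2\Big)^{1/2}.$$
As $p,q\ge2$, this gives $N(\eta)\le C\rho+\big(\sum_LN(\zeta^L)^2\big)^{1/2}$.

If $\zeta^L\ne0$, then $N(\eta)\ge2^{\gamma L}$. So at most $C\log\log(16+N(\eta))$ values of $L$ occur. It therefore suffices to prove $N(\zeta^L)\le C\rho$ for each $L$. Solving the resulting inequality for $N(\eta)$ then gives (i).

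Cut the levels into slabs $[iL/4,(i+1)L/4)$. At the cost of a factor 2, keep only the indices $i$ of one parity. For a node $v$ of level $(i-2)L/4$, let $\zeta_v$ be the restriction of $\zeta^L$ to the descendants of $v$ in slab $i$.

These descendants lie between $L/2$ and $3L/4$ levels below $v$. The ancestors counted by $\zeta_v$ are therefore distinct ancestors of $v$, at distance less than $2L$ from it. Hence $\|\zeta_v\|_2^2\le2L$. Since the nonzero entries are at least 1, a nonzero $\zeta_v$ has at most $2L$ of them, and
$$2^{\gamma(j(v)+L/2)}\le N(\zeta_v)\le2L\,2^{\gamma(j(v)+3L/4)}.\tag{4.1}$$

Let $\mathcal V=\{v:\zeta_v\ne0\}$. For $v\in\mathcal V$, let $v'$ be a deepest descendant of $v$ in $\mathcal V$. Let $\mathcal V_s$ be the set of $v$ with $j(v')-j(v)=sL/2$. Each $\mathcal V_s$ consists of disjoint intervals, and $v\mapsto v'$ maps it injectively into $\mathcal V_0$. For $v\in\mathcal V_s$ with $s\ge1$, (4.1) gives $N(\zeta_v)\le2L\,2^{-\gamma sL/4}N(\zeta_{v'})$. Using (2.3) and summing over $s$, we get
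$$N\Big(\sum_{v\in\mathcal V}\zeta_v\Big)^p\le C\sum_{v\in\mathcal V_0}N(\zeta_v)^p .\tag{4.2}$$

Independently for each $v\in\mathcal V_0$, put on $\mathcal D(v)$, with equal probabilities, either zero or the image of $\zeta_v/4$ under a uniform automorphism of $\mathcal D(v)$. This is a prior on $H(\beta)$.

The supports of two independent images meet with probability at most $(2L)^22^{-L/2}$. The $\chi^2$-divergence of the second alternative from the first is thus at most $(2L)^22^{-L/2}e^{L/8}\le C$. Every test between them errs with probability at least $c$. So the expected $p$-th power of the error on $\mathcal D(v)$ is at least $cN(\zeta_v)^p$. By (2.3), the right side of (4.2) is at most $C\rho^p$. □

*Proof of (ii)* Let $M$ be large, and put $L_k=M^{2(M-k+1)}$ for $1\le k\le M$.

*The signal.* The root is the *anchor* of generation 0. From each anchor of generation $k-1$, take all $2^{3L_k}$ descendants lying $3L_k$ levels below. From each of these, go $L_k$ steps down to the left. The nodes reached are the anchors of generation $k$; let $n_k$ be their number.

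From each anchor of generation $k\ge1$, go $d_k$ further steps down to the left and place there a *spike* of size $\sqrt{L_k}$. Let $j_k$ be the level of these spikes. Their contribution to $N(\beta)^p$ is
$$W_k=n_k2^{p\gamma j_k}L_k^{p/2}.$$
Take $d_M=0$, and for $k<M$ take the least $d_k\ge0$ with $W_k\ge W_M$. For large $M$ we then have
$$W_M\le W_k\le2^{p\gamma}W_M,\qquad 1+d_k\le CL_k/M^2 ,$$
and the levels $j_k$ are distinct and at most $5L_1$.

Each spike has $L_k$ ancestors of its own, on the path leading to its anchor. Hence $\|\beta\|_*\le1$ and $\omega^p=N(\beta)^p\ge MW_M$. Also $\log\log\omega\le CM\log M$. It remains to show that $\rho^p\le CW_M$.

*The estimator.* Let $\theta\in H(\beta)$, and transport the anchors by the corresponding symmetry. For a node $v$ at the level of the anchors of generation $k-1$, let $F(v)$ be the set of its descendants of level $j_k$. It has at most $2^{5L_k}$ elements. Call $v$

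- *loud* if $\sum_{F(v)}\theta_I^2\ge2^{3L_k}$;
- *active* if $\sum_{F(v)}(y_I^2-1)\ge2^{3L_k}/2$.

Mark each node at the level of the anchors of generation $k\ge1$ that has an active descendant. Among its $2^{d_k}$ descendants of level $j_k$, keep the one with the largest $|y_I|$. Kill everything else.

*The risk.* A $\chi^2$ variable with $n$ degrees of freedom and noncentrality $E$ deviates from its mean by more than $2\sqrt{(n+2E)x}+2x$ with probability at most $2e^{-x}$ (Birgé 2001, Lemma 8.1). Apply this with $x=c2^{L_k}$. Outside an event of probability at most $2^{CL_1}\exp(-c2^{M^2})$, all loud nodes are active and all active nodes are anchors. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to the risk.

On the good event, the $p$-th power of the loss has three parts.

1. Marked nodes are anchors. Below each of them, $\theta$ has at most one nonzero coefficient of level $j_k$, so the $\ell_p$-error there is at most $3\max|\xi_I|$ over $2^{d_k}$ nodes. The expected total is at most $C\sum_kW_k((1+d_k)/L_k)^{p/2}\le CW_M$.
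2. The spikes of generation $k$ that are killed and lie in a set $F(v)$ with $v$ not loud contribute at most $W_k/L_k$. The sum over $k$ is at most $CW_M$.
3. The remaining spikes have an unmarked anchor lying under a loud anchor of the previous generation. These unmarked anchors are pairwise disjoint intervals. Indeed, if one lay strictly below another, the upper one would have a loud descendant and would be marked. An anchor of generation $k$ lies above a fraction $1/n_k$ of the anchors of generation $M$, and its spike contributes at most $W_k/n_k$. The total is at most $2^{p\gamma}W_M$.

Thus $\rho^p\le CW_M$. □

### 4.3 On block and tree rules

The rules of Autin (2008a) use the threshold $\lambda_\varepsilon=m\varepsilon\sqrt{\log(1/\varepsilon)}$, with $m\ge4\sqrt{p+1}$, on $O(\varepsilon^{-2})$ coefficients. Every such rule with $\mu_I(0)=0$ is quiet. Indeed, by the Lipschitz condition it returns zero on all $|z|\le\frac43\varepsilon|\xi|$, outside an event of probability $O(\varepsilon^{4p+2})$, and the Cauchy–Schwarz inequality gives $Q_\varepsilon^{1/3}=O(\varepsilon)$.

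By Theorem 4.1, the solid maxisets of all these rules are contained in $\mathcal W(u)$. The inclusion is strict for the usual examples. The pruning rule also gains on block rules whose threshold is of order $\varepsilon$.

**Proposition 4.1** *Let $u(\varepsilon)=\varepsilon^\alpha$ with $0<\alpha<1$. There is $\beta\in\mathcal W(u)$ that belongs to the maxiset of none of the following:*

- *the hard, block and hard tree rules of Autin (2008a);*
- *the root-mean-square block rules with dyadic blocks of length $l\asymp\log(1/\varepsilon)$ and threshold $m'\varepsilon$, $m'\ge3$.*

*Proof* Let $\mathcal C\subset\mathcal D$ be an infinite subtree with $2^{\lfloor\delta j\rfloor}$ nodes of level $j$, all nodes of a level having the same number of children. Put $\kappa=\gamma+\delta/p$ and $\sigma=\kappa/(1-\alpha)$. Take $\delta<1$ so close to 1 that $\sigma>1/2$. Let $\beta_I=2^{-\sigma j(I)}$ on $\mathcal C$, and $\beta_I=0$ elsewhere.

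Let $|\eta|\le|\beta|$ with $\|\eta\|_*\le\varepsilon$. Any $k$ nodes of $\mathcal C$ of level $j$ have at most $Ck\log(e2^{\delta j}/k)$ ancestors. So the $k$-th largest $\eta_I^2$ of that level is at most $C\varepsilon^2\log(e2^{\delta j}/k)$. Summing first within each level and then over the levels gives
$$N(\eta)\le C\sum_j2^{\kappa j}\min(\varepsilon,2^{-\sigma j})\le C\varepsilon^\alpha .$$
Hence $\beta\in\mathcal W(u)$.

With probability tending to one, the rules of the first kind kill all levels with $2^{-\sigma j}\le\lambda_\varepsilon/2$. Their risk is therefore at least $c\lambda_\varepsilon^\alpha$.

A dyadic block of length $l$ contains at most $2l^\delta$ nodes of $\mathcal C$. When $2^{-\sigma j}\le\varepsilon l^{(1-\delta)/2}/2$, the rules of the second kind kill it with probability at least $3/4$. Their risk is therefore at least $c(\varepsilon l^{(1-\delta)/2})^\alpha$. □

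To conclude, the search for better groupings ends with the pruning rule in two settings: among all symmetric procedures when $p=2$, and among quiet procedures on solid symmetric classes for every $p$. Among all symmetric procedures with $p\neq2$, it has no end. We have not determined the exact power of $\log\log(1/\varepsilon)$ in Theorem 4.2, nor whether a largest solid maxiset exists for $p\ne2$ when quietness is not required.
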